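\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,multirow,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\su}{\mathbf u}
\newcommand{\sv}{\mathbf v}
\newcommand{\e}{\mathbf e}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\br}{\mathbb R}
\newcommand{\XCal}{\mathcal X}
\newcommand{\YCal}{\mathcal Y}
\newcommand{\proj}{\mathcal P}
\newcommand{\gradx}{\nabla_{\mathbf x}}
\newcommand{\grady}{\nabla_{\mathbf y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
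\newcommand{\TT}{\mathsf T}
\newcommand{\CC}{\mathsf C}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\gap}{gap}

\title{\bf Tight Bounds for Unbalanced Convex-Concave\\ Minimax Optimization with H\"older Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Jin and Jordan showed that a smooth minimax problem with condition numbers $\kappa_\x$ and $\kappa_\y$ can be solved with $\tilde O(\sqrt{\kappa_\x\kappa_\y})$ gradient evaluations. When the two players are unbalanced, this is far below the $\tilde O(\kappa_\x+\kappa_\y)$ of extragradient methods. We determine how much of the gain survives without a Lipschitz gradient. Let the objective be convex-concave with a $\nu$-H\"older gradient, $0<\nu<1$, on a whole Euclidean space of unrestricted dimension, and let queries be allowed anywhere. If $\kappa_+\ge\kappa_-\ge1$ are the effective condition numbers at the target accuracy, then the gradient complexity is
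\[
\Theta\Big(\kappa_+^{\frac{1+\nu}{1+3\nu}}\,\kappa_-^{\frac{2\nu}{1+3\nu}}\Big),
\]
with constants depending only on $\nu$. This covers the convex-concave, strongly-convex-concave and strongly-convex-strongly-concave settings, provided each strong-convexity parameter is at most a quarter of the largest value that its domain allows. The lower bound holds for all randomized algorithms, and it is attained by a new deterministic method. We obtain such a characterization for every concave modulus of continuity of the gradient. It is tight up to absolute constants in the convex-concave setting and up to one logarithm in the other two. For objectives that are both Lipschitz and smooth, it reveals an intermediate regime of order $\epsilon^{-3/2}$.
\end{abstract}

\section{Introduction}
Consider a differentiable function $f:\br^{d_\x}\times\br^{d_\y}\to\br$ that is convex in its first argument and concave in its second, together with compact convex sets $\XCal$ and $\YCal$ of diameters at most $D_\x$ and $D_\y$. We ask how many gradient evaluations are needed to reach duality gap $\epsilon$ in
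\begin{equation}\label{prob}
\min_{\x\in\XCal}\max_{\y\in\YCal}\ f(\x,\y).
\end{equation}

Methods that treat \eqref{prob} as a variational inequality pay for the worse conditioned of the two players. Lin, Jin and Jordan~\cite{LJJ} showed that this is unnecessary when $\nabla f$ is $\ell$-Lipschitz. If $f$ is $\mu_\x$-strongly-convex-$\mu_\y$-strongly-concave, their algorithm needs $\tilde O(\sqrt{\kappa_\x\kappa_\y})$ gradients, where $\kappa_\x=\ell/\mu_\x$ and $\kappa_\y=\ell/\mu_\y$. Replacing a missing strong-convexity parameter by $\epsilon/D^2$ gives their rates $\tilde O(\ell D_\y/\sqrt{\mu_\x\epsilon})$ and $\tilde O(\ell D_\x D_\y/\epsilon)$ in the other two convex settings. These rates match lower bounds up to logarithms~\cite{OX,IAGM,ZHZ}, so a substantial improvement has to come from weakening the assumptions.

For minimization, the assumption of a Lipschitz gradient can be weakened in a well understood way. If $\|\nabla f(\z)-\nabla f(\z')\|\le H\|\z-\z'\|^\nu$, then up to errors of order $\epsilon$ the function behaves as if its smoothness constant were
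\[
\ell_\epsilon=H^{\frac2{1+\nu}}\epsilon^{-\frac{1-\nu}{1+\nu}},
\]
and accelerated methods remain optimal~\cite{DGN,N15}. For problem~\eqref{prob} this suggests the effective condition numbers
\begin{equation}\label{kappa}
\kappa_\x=\frac{\ell_\epsilon}{\max\{\mu_\x,\epsilon/D_\x^2\}},\qquad
\kappa_\y=\frac{\ell_\epsilon}{\max\{\mu_\y,\epsilon/D_\y^2\}}.
\end{equation}
Write $\kappa_+$ for the larger and $\kappa_-$ for the smaller. Mirror-prox survives this substitution and costs about $\kappa_+$~\cite{Nem04,SGDAT}. The lower bound inherited from minimization is $\kappa_+^\theta$, where
\[
\theta=\frac{1+\nu}{1+3\nu}\in\Big[\frac12,1\Big).
\]
The distance between these bounds leads to the following question.
\begin{center}
\textbf{Does the geometric mean $\sqrt{\kappa_\x\kappa_\y}$ survive weak smoothness, and if not, what replaces it?}
\end{center}

We show that it fails for every $\nu\in(0,1)$. When $\kappa_-\ge1$, the correct quantity is the weighted mean $\kappa_+^\theta\kappa_-^{1-\theta}$. Throughout, the norms are Euclidean and the dimension is unrestricted. Convexity, concavity and smoothness hold on the whole space, and $f$ may be queried outside $\XCal\times\YCal$, as it is by the extrapolation steps of~\cite{LJJ}. With strong convexity, the lower bounds require the mild compatibility condition~\eqref{compat}.

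Our first contribution is a lower bound for all randomized algorithms and every concave modulus of continuity of $\nabla f$. In the H\"older case it exceeds $\sqrt{\kappa_\x\kappa_\y}$ by the factor $(\kappa_+/\kappa_-)^{\theta-1/2}$. For strongly-convex-concave problems this changes the exponent of $1/\epsilon$, which becomes
\[
\frac{1-\nu}{1+\nu}+\frac{1+\nu}{1+3\nu}.
\]
At $\nu=1/2$, for example, the complexity is $\Theta(\epsilon^{-14/15})$. Mirror-prox gives $O(\epsilon^{-4/3})$, minimization gives $\Omega(\epsilon^{-4/5})$, and the geometric mean would predict $\epsilon^{-5/6}$.

Our second contribution is a deterministic algorithm that attains the lower bound, given the parameters of the class. The two bounds agree up to constants for every modulus in the convex-concave setting, and for H\"older moduli with $\nu<1$ in all three settings. In the remaining cases they agree up to one logarithm. The algorithm runs two accelerated sequences for the worse conditioned player, and each sequence supplies the opponent's move for the other. This turns the errors that momentum would normally accumulate into a telescoping sum. Table~\ref{tab} compares the H\"older bounds with earlier ones.

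\begin{table}[t]
\renewcommand{\arraystretch}{1.35}
\centering\small
\caption{Gradient complexities for a $\nu$-H\"older gradient, $0<\nu<1$, and small $\epsilon$, under \eqref{compat}. Subscripts $\min$ and $\max$ range over the two players. The first row is proved for the criterion $\mu_{\min}\|\z-\z^\star\|^2\le\epsilon$.}
\label{tab}\smallskip
\begin{tabular}{|c|c|c|}\hline
\textbf{Setting}&\textbf{Reference}&\textbf{Gradient complexity}\\\hline
\multirow{2}{*}{\shortstack{Strongly-convex-\\strongly-concave}}
&Restarted mirror-prox~\cite{SGDAT}&$\tilde O(\ell_\epsilon/\mu_{\min})$\\\cline{2-3}
&\textbf{Corollary~\ref{cor:holder}}&$\Theta(\ell_\epsilon\,\mu_{\min}^{-\theta}\,\mu_{\max}^{\theta-1})$\\\hline\hline
\multirow{3}{*}{Strongly-convex-concave}
&Mirror-prox~\cite{Nem04,SGDAT}&$O(\ell_\epsilon D_{\max}^2/\epsilon)$\\\cline{2-3}
&Minimization~\cite{NY,GN}&$\Omega((\ell_\epsilon D_\y^2/\epsilon)^\theta)$\\\cline{2-3}
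&\textbf{Corollary~\ref{cor:holder}}&$\Theta(\ell_\epsilon\,(D_\y^2/\epsilon)^\theta\,\mu_\x^{\theta-1})$\\\hline\hline
\multirow{3}{*}{Convex-concave}
&Mirror-prox~\cite{Nem04,SGDAT}&$O(\ell_\epsilon D_{\max}^2/\epsilon)$\\\cline{2-3}
&Minimization~\cite{NY,GN}&$\Omega((\ell_\epsilon D_{\max}^2/\epsilon)^\theta)$\\\cline{2-3}
&\textbf{Corollary~\ref{cor:holder}}&$\Theta(\ell_\epsilon D_{\max}^{2\theta}D_{\min}^{2-2\theta}/\epsilon)$\\\hline
\end{tabular}
\end{table}

\section{Related work}
For Lipschitz gradients, the relevant lower bounds are due to Ouyang and Xu~\cite{OX}, Ibrahim et al.~\cite{IAGM} and Zhang, Hong and Zhang~\cite{ZHZ}. After~\cite{LJJ}, Wang and Li~\cite{WL} refined the dependence on the coupling constant, Kovalev and Gasnikov~\cite{KG} removed the extra logarithms, and Zhang and Xu~\cite{ZX} gave a near-optimal single-loop method. The recent preprint~\cite{NL} uses a nonlinear chain to obtain a mixed term in the lower bound when the blocks have different Lipschitz constants. It also allows H\"older conditions on the separable parts of the objective. We claim no new rate under a Lipschitz gradient alone.

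For H\"older gradients, the complexity of minimization is classical~\cite{NY,GN}. Devolder, Glineur and Nesterov~\cite{DGN} explained it through inexact oracles, and Nesterov~\cite{N15} attained it without knowledge of $\nu$. Nemirovski~\cite{Nem04} analyzed mirror-prox for H\"older operators, and Stonyakin et al.~\cite{SGDAT} gave universal and restarted versions. When $\kappa_\x=\kappa_\y$, our formula reduces to the rate of these methods. Our subject is the dependence on the ratio $\kappa_+/\kappa_-$.

Two papers on accelerated methods for H\"older saddle-point problems are closest to ours. Titov et al.~\cite{TSAG} treat strongly-convex-strongly-concave problems in which $\grady f$ is still Lipschitz in $\y$, so that the inner maximization converges linearly. Nguyen and Gasnikov~\cite{NG} treat H\"older separable terms joined by a bilinear coupling. We allow both blocks and the coupling to be rough.

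For the nonconvex-concave rates of~\cite{LJJ}, lower bounds against several classes of algorithms have recently appeared in~\cite{WGY,PZL,ZXS}. We do not consider that setting.

Several of our tools are borrowed. The hard instance builds on the smoothed maximum with staggered offsets~\cite{NY,GN}, and on randomly rotated zero-chains~\cite{WS,CDHS}. The algorithm uses accelerated proximal gradient steps~\cite{BT}, with the slowly growing momentum parameter by which Chambolle and Dossal~\cite{CD} control the increments. Its outer loop follows the inexact proximal principle of~\cite{Nem04,MS}. Its potential, which is bilinear in two consecutive dual iterates, was suggested by the Lyapunov functions for synchronously updated neural networks~\cite{GO,MW}.

\section{Preliminaries}
\paragraph{Notation.} Norms are Euclidean, $\proj_\XCal$ is the projection onto $\XCal$, and $\mathbf 1$ is the all-ones vector. For a closed proper convex function $h$, we write $\prox_h(\w)$ for the minimizer of $h+\frac12\|\cdot-\w\|^2$. The symbols $O,\Omega,\Theta$ hide absolute constants unless a dependence on $\nu$ is stated, and $\tilde O$ also hides logarithms.

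\subsection{Minimax optimization}
\begin{definition}
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(t)>0$ for $t>0$. A differentiable function $f$ is \emph{$\omega$-smooth} if $\|\nabla f(\z)-\nabla f(\z')\|\le\omega(\|\z-\z'\|)$ for all $\z,\z'$.
\end{definition}

\begin{definition}\label{def:class}
Fix a modulus $\omega$, diameters $D_\x,D_\y>0$ and parameters $\mu_\x,\mu_\y\ge0$. An \emph{instance} consists of nonempty compact convex sets $\XCal,\YCal$ of diameters at most $D_\x,D_\y$, in any finite dimensions, and a function $f$. The function is $\omega$-smooth and convex-concave on the whole space, and $\mu_\x$-strongly-convex-$\mu_\y$-strongly-concave on $\XCal\times\YCal$. A point $(\hat\x,\hat\y)\in\XCal\times\YCal$ is an \emph{$\epsilon$-saddle point} if
\[
\gap(\hat\x,\hat\y):=\max_{\y\in\YCal}f(\hat\x,\y)-\min_{\x\in\XCal}f(\x,\hat\y)\le\epsilon.
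\]
\end{definition}

An algorithm knows the sets and the parameters. It may query any point $\z$ and receives $f(\z)$ and $\nabla f(\z)$. The \emph{gradient complexity} $\CC(\epsilon)$ is the least positive integer $q$ such that some randomized algorithm, using at most $q$ queries, returns an $\epsilon$-saddle point with probability at least $2/3$ on every instance.

Strong convexity on a set of diameter $D$ forces $\mu D\le\omega(D)$. Our lower bound needs this with some room to spare:
\begin{equation}\label{compat}
\mu_\x D_\x\le\omega(D_\x)/4,\qquad \mu_\y D_\y\le\omega(D_\y)/4.
\end{equation}
The condition is vacuous for a player without strong convexity.

\subsection{Effective condition numbers}
Concavity and monotonicity of $\omega$ give
\begin{equation}\label{conc}
\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)\max\{1,t/s\}\qquad(s,t>0).
\end{equation}
For $\delta>0$, let $\rho_\delta$ be the solution of $\rho\,\omega(\rho)=\delta$, and put $\ell_\delta=\delta/\rho_\delta^2=\omega(\rho_\delta)/\rho_\delta$. For $\omega(t)=Ht^\nu$, this is the constant from the introduction. By \eqref{conc}, for every $c\ge1$,
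\begin{equation}\label{scale}
\sqrt c\,\rho_\delta\le\rho_{c\delta}\le c\,\rho_\delta,\qquad \ell_\delta\le\ell_{\delta/c}\le c\,\ell_\delta.
\end{equation}
Also $\omega(t)\le\ell_\delta\max\{t,\rho_\delta\}$. Squaring this bound, or integrating it along a segment, shows that an $\omega$-smooth function satisfies
\begin{equation}\label{inexact}
\begin{aligned}
\|\nabla f(\z')-\nabla f(\z)\|^2&\le\ell_\delta^2\big(\|\z'-\z\|^2+\rho_\delta^2\big),\\
|f(\z')-f(\z)-\ip{\nabla f(\z)}{\z'-\z}|&\le\tfrac12\ell_\delta\big(\|\z'-\z\|^2+\rho_\delta^2\big).
\end{aligned}
\end{equation}

\begin{definition}\label{def:T}
At accuracy $\epsilon$, let $\bar\mu_\x=\max\{\mu_\x,\epsilon/D_\x^2\}$ and $\bar\mu_\y=\max\{\mu_\y,\epsilon/D_\y^2\}$, and define $\kappa_\pm$ by \eqref{kappa}. Put
\[
K=\lceil\kappa_-\rceil,\qquad
n=\min\big\{j\in\{1,2,\dots\}:\ j^2K\min\{\bar\mu_\x,\bar\mu_\y\}\ge\ell_{\epsilon/j}\big\},\qquad
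\TT(\epsilon)=nK.
\]
\end{definition}
The minimum exists because $\ell_{\epsilon/j}\le j\ell_\epsilon$. One can read $K$ as the number of proximal steps needed by the better conditioned player. Then $n$ is the cost of one such step for the other player, if that player faced a fixed opponent.

\section{Two Components}
This section describes the hard function and the solver on which our results rest. All proofs are in the appendices.

\subsection{A chain with bounded gradient}
Fix integers $m,N\ge1$ and put $\gamma=1/(40N)$. Vectors $\bxi,\bzeta,\su,\sv$ are indexed by $-m,\dots,N$. We call the $m+1$ nonpositive indices \emph{guards}. Define
\begin{equation}\label{Q}
Q(\su,\sv)=\sum_iu_i\big(m-4\gamma\max\{i,0\}-\xi_i\big)+\sum_jv_j\Big(\zeta_j+\gamma-u_j-2\sum_{i>j}u_i\Big)-\frac{\|\su\|^2}2+\frac{\|\sv\|^2}2
\end{equation}
and
\[
g(\bxi,\bzeta)=\max_{\su\ge0,\ \sum_i u_i\le1}\ \ \min_{0\le\sv\le\mathbf 1,\ \sum_j v_j\le m}Q(\su,\sv).
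\]
For $1\le k\le N$, define $g_k$ in the same way with the extra restriction $u_i=v_i=0$ for $i>k$. Thus $g_k$ ignores all coordinates after $k$, and $g_N=g$.

The vector $\su$ looks for a coordinate of $\bxi$ that is still small. It can be charged for every earlier index at which $\bzeta$ is small, and these charges keep the late indices hidden. Unlike the fixed offsets used for minimization, a charge vanishes once $\zeta_j$ reaches $2$. The length $N$ of the chain can therefore be much larger than its height $m$.

Call a vector $\bxi$ \emph{$k$-quiet} if either
\[
\text{(a) }|\xi_i|\le\gamma\text{ for all }i\ge k,\qquad\text{or}\qquad\text{(b) }\xi_j\le-|\xi_i|-2\text{ for all }j\le0\text{ and }i\ge k.
\]

\begin{lemma}\label{lem:chain}
Each $g_k$ is convex and coordinatewise nonincreasing in $\bxi$, and concave and coordinatewise nondecreasing in $\bzeta$. Its gradient is $(-\su,\sv)$, where $(\su,\sv)$ is the unique saddle point in its definition. The changes between any two arguments satisfy
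\begin{equation}\label{firm}
\|\Delta\su\|^2+\|\Delta\sv\|^2\le\|\Delta\su\|\|\Delta\bxi\|+\|\Delta\sv\|\|\Delta\bzeta\|.
\end{equation}
If $\bxi$ and $\bzeta$ are both $k$-quiet, then $g$ and $g_k$ have the same value and gradient at $(\bxi,\bzeta)$.
\end{lemma}

The guards will neutralize queries of large norm. Let $U\in\br^{d\times N}$ have orthonormal columns $U_i$. Put $Z=m+2N+2$ and $\psi(\x)=\sqrt{1+\|\x\|^2}$, and define
\[
E_U(\x)_i=\ip{U_i}{\x}\quad(i\ge1),\qquad E_U(\x)_j=Z-\frac{\psi(\x)}{m+1}\quad(j\le0).
\]
For two such matrices $U,V$, the hard function is
\begin{equation}\label{hard}
f_{U,V}(\x,\y)=\frac{8\epsilon}m\,g\big(E_U(\x/s),E_V(\y/\sigma)\big),\qquad s=\rho_{128\epsilon/m},\quad r=\rho_{128\epsilon},\quad\sigma=\frac r{\sqrt m}.
\end{equation}

\begin{lemma}\label{lem:modulus}
The function $f_{U,V}$ is convex-concave and $(\omega/2)$-smooth on $\br^d\times\br^d$, and $\|\nabla f_{U,V}\|\le\omega(r)/8$ everywhere.
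\end{lemma}

The construction uses the modulus at two different lengths. The gradient in $\x$ saturates at the short length $s$, and the gradient in $\y$ at the long length $r$. This is why the two condition numbers receive different exponents.

\subsection{An accelerated solver with two alternating copies}
We now consider $F(\x,\y)=\phi(\x,\y)+h(\x)$ with $\y$ unconstrained. Here $h$ is closed, proper and convex, and $\phi$ is differentiable and convex-concave. We assume that there are $\alpha,\beta,s,r>0$ such that, at all points,
\begin{align}
\phi(\x',\y)&\le\phi(\x,\y)+\ip{\gradx\phi(\x,\y)}{\x'-\x}+\tfrac\alpha2\big(\|\x'-\x\|^2+s^2\big),\label{A1}\\
\phi(\x,\y')&\ge\phi(\x,\y)+\ip{\grady\phi(\x,\y)}{\y'-\y}-\tfrac\beta2\big(\|\y'-\y\|^2+r^2\big),\label{A2}\\
\|\grady\phi(\z')-\grady\phi(\z)\|^2&\le\beta^2\big(\|\z'-\z\|^2+r^2\big).\label{A3}
\end{align}
Algorithm~\ref{alg:relay} uses the constants
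\begin{equation}\label{weights}
M=\alpha+9\beta,\qquad a_k=\frac{k+7}8,\qquad A=\sum_{k=1}^na_k,\qquad
c_k=\begin{cases}a_k/2+3/32,&k<n,\\2a_n^2-1,&k=n.\end{cases}
\end{equation}

\begin{algorithm}[t]
\caption{$\textsc{Relay-AGD}(\phi,h,\x_0,\y_0,\alpha,\beta,n)$}\label{alg:relay}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\x_0'=\sv_0=\sv_0'=\x_0$ and $\y_0'=\y_0$.
\FOR{$k=1,\dots,n$}
\STATE $\w_k\leftarrow\x_{k-1}+(\sv_{k-1}-\x_{k-1})/a_k$ and $\w_k'\leftarrow\x_{k-1}'+(\sv_{k-1}'-\x_{k-1}')/a_k$.
\STATE $\y_k\leftarrow\y_0+\grady\phi(\x_{k-1}',\y_{k-1}')/(2\beta)$.
\STATE $\x_k\leftarrow\prox_{h/M}\big(\w_k-[\gradx\phi(\w_k,\y_k)+4\beta(\w_k-\w_k')]/M\big)$.
\STATE $\y_k'\leftarrow\y_0+\grady\phi(\x_k,\y_k)/(2\beta)$.
\STATE $\x_k'\leftarrow\prox_{h/M}\big(\w_k'-[\gradx\phi(\w_k',\y_k')+4\beta(\w_k'-\w_k)]/M\big)$.
\STATE $\sv_k\leftarrow\x_{k-1}+a_k(\x_k-\x_{k-1})$ and $\sv_k'\leftarrow\x_{k-1}'+a_k(\x_k'-\x_{k-1}')$.
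\ENDFOR
\STATE $\hat\x\leftarrow\sum_kc_k(\x_k+\x_k')/(2A)$ and $\hat\y\leftarrow\sum_ka_k(\y_k+\y_k')/(2A)$.
\STATE $\x^+\leftarrow(\sv_n+\sv_n')/2$ and $\y^+\leftarrow\y_0+\grady\phi(\hat\x,\y_0)/(3\beta)$.
\STATE \textbf{Output:} the estimate $(\hat\x,\hat\y)$ and the next center $(\x^+,\y^+)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:relay}
Under \eqref{A1}--\eqref{A3}, and from any starting point, Algorithm~\ref{alg:relay} uses $4n+1$ gradient evaluations. For every $\x\in\operatorname{dom}h$ and every $\y$, its output satisfies
\begin{multline*}
F(\hat\x,\y)-F(\x,\hat\y)\le\frac M{2A}\big(\|\x-\x_0\|^2-\|\x-\x^+\|^2\big)\\
+\frac{3\beta}2\big(\|\y-\y_0\|^2-\|\y-\y^+\|^2\big)+n\alpha s^2+\frac54\beta r^2.
\end{multline*}
\end{theorem}

The error $\alpha s^2$ is multiplied by $n$, as is usual for accelerated methods~\cite{DGN}. The error $\beta r^2$ is paid only once, even though $\y$ moves in every iteration. We may therefore describe the $\y$-player and the coupling by the constant $\ell_\epsilon$, and reserve the larger constant $\ell_{\epsilon/n}$ for the $\x$-player.

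\section{Complexity of Convex-Concave Optimization}
We first state the two bounds for a general modulus, and then evaluate them in two cases.

\subsection{General modulus}
\begin{theorem}\label{thm:lower}
Assume \eqref{compat} and let $\epsilon>0$. For every randomized algorithm making fewer than $\lfloor2^{-20}\,\TT(\epsilon)\rfloor$ queries, there is an instance on which it returns an $\epsilon$-saddle point with probability at most $1/3$. The sets of this instance are balls, and its dimension is polynomial in $\TT(\epsilon)$. In particular, $\CC(\epsilon)=\Omega(\TT(\epsilon))$.
\end{theorem}

For the upper bound, we hand the constraint $\y\in\YCal$ to the minimizing player through a multiplier $\blam$. With $\delta=\epsilon/16$, let
\begin{equation}\label{lift}
\phi((\x,\blam),\y)=f(\x,\y)-\ell_\delta\ip\blam\y,\qquad h(\x,\blam)=\iota_\XCal(\x)+\ell_\delta\max_{\y'\in\YCal}\ip\blam{\y'},
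\end{equation}
where $\iota_\XCal$ is the convex indicator of $\XCal$. By Moreau's identity, a proximal step for $h$ takes one projection onto each set. Algorithm~\ref{alg:outer} is written for $\bar\mu_\x\le\bar\mu_\y$. In the other case, it is applied to $-f$ with the players exchanged.

\begin{algorithm}[t]
\caption{$\textsc{Minimax-Relay}(f,\x_0,\y_0,\epsilon)$, with $(\x_0,\y_0)\in\XCal\times\YCal$}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} take $n,K$ from Definition~\ref{def:T}. Set $\delta=\epsilon/16$, $\alpha=\ell_{\delta/n}$, $\beta=2\ell_\delta$, $B=10^6K$, $p=M/(AB)$ and $\blam_0=\grady f(\x_0,\y_0)/\ell_\delta$.
\STATE Run \textsc{Relay-AGD} on \eqref{lift} $B$ times. Start the first run at $((\x_0,\blam_0),\y_0)$, and each later run at the center returned by the preceding one.
\STATE Let $((\bar\x,\bar\blam),\bar\y)$ be the average of the $B$ estimates.
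\STATE \textbf{Output:} $\bar\x$ and $\tilde\y=\proj_\YCal(\bar\y+(p/\ell_\delta)\blam_0)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $J\ge0$ be the least integer with $2^J\epsilon\ge\max\{\mu_\x D_\x^2,\mu_\y D_\y^2\}$. Starting at any feasible point, run Algorithm~\ref{alg:outer} with accuracies $2^J\epsilon,\dots,2\epsilon,\epsilon$, passing each output to the next run. On every instance the result is an $\epsilon$-saddle point, and the number of gradient evaluations and projections is
\[
O\Big(\sum_{j=0}^J\TT(2^j\epsilon)\Big)=O\big((J+1)\TT(\epsilon)\big).
\]
\end{theorem}

If $\mu_\x=\mu_\y=0$, then $J=0$. Hence $\CC(\epsilon)=\Theta(\TT(\epsilon))$ in the convex-concave setting, for all moduli, diameters and accuracies.

\subsection{H\"older setting}
For H\"older moduli, the logarithmic gap also disappears under strong convexity.

\begin{corollary}\label{cor:holder}
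Let $\omega(t)=Ht^\nu$ with $0<\nu<1$, put $\theta=(1+\nu)/(1+3\nu)$, and assume \eqref{compat}. Then, with constants depending only on $\nu$,
\[
\CC(\epsilon)=\Theta\big(1+\kappa_+^\theta\max\{1,\kappa_-\}^{1-\theta}\big)\qquad\text{for every }\epsilon>0.
\]
\end{corollary}

For small $\epsilon$ we have $\kappa_-\ge1$, and substituting \eqref{kappa} gives the three entries of Table~\ref{tab}. When $\kappa_-\le1$, the better conditioned player costs nothing and we recover the complexity of minimization.

\subsection{Lipschitz and smooth setting}
One may also ask whether the rate $\ell D_\x D_\y/\epsilon$ of~\cite{LJJ} improves when $f$ itself is Lipschitz.

\begin{corollary}\label{cor:lip}
Consider convex-concave functions that are $L$-Lipschitz and have an $\ell$-Lipschitz gradient on the whole space. If $D_\x\ge D_\y$ and $\epsilon\le\min\{\ell D_\y^2,LD_\y\}$, then the gradient complexity of this class is
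\[
\Theta\Big(\min\Big\{\frac{\ell D_\x D_\y}\epsilon,\ \frac{L\sqrt\ell\,D_\x D_\y}{\epsilon^{3/2}},\ \frac{L^2D_\x^2}{\epsilon^2}\Big\}\Big).
\]
\end{corollary}

The middle term is the smallest when $1<\ell\epsilon/L^2<D_\x^2/D_\y^2$. Well inside this range, the better of the smooth rate and the subgradient rate is not optimal.

\section{Conclusions}
For H\"older gradients with $\nu<1$, the geometric mean of~\cite{LJJ} is replaced by a weighted mean that leans toward the worse conditioned player. Our algorithm relies on known parameters and on queries outside the feasible set. We do not know whether these can be dispensed with. Its key cancellation uses exact concavity, and we have not extended it to nonconvex problems with H\"older gradients.

\appendix

\section{Proofs for the Lower Bound}

\subsection{Proof of Lemma~\ref{lem:chain}}
\paragraph{Part I: regularity.}
The function $Q$ is strongly concave in $\su$ and strongly convex in $\sv$, and the feasible sets are compact and convex. Hence the saddle point is unique, and the maximum and minimum commute. The two orders express $g_k$ as a maximum of nonincreasing affine functions of $\bxi$, and as a minimum of nondecreasing affine functions of $\bzeta$.

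Let $(\su,\sv)$ and $(\su',\sv')$ be the saddle points at two arguments. When we add their variational inequalities, the bilinear terms cancel and we obtain
\[
\|\Delta\su\|^2+\|\Delta\sv\|^2\le-\ip{\Delta\su}{\Delta\bxi}-\ip{\Delta\sv}{\Delta\bzeta}.
\]
This gives \eqref{firm}, so the saddle point depends continuously on the argument. By the saddle inequalities,
\[
-\ip{\su}{\Delta\bxi}+\ip{\sv'}{\Delta\bzeta}\le\Delta g_k\le-\ip{\su'}{\Delta\bxi}+\ip{\sv}{\Delta\bzeta}.
\]
Therefore $\nabla g_k=(-\su,\sv)$.

\paragraph{Part II: hidden coordinates.}
Let $\bxi,\bzeta$ be $k$-quiet, and let $(\su,\sv)$ be the saddle point for $g_k$. It suffices to show that it is also the saddle point for $g$. The partial derivatives of $Q$ at this point are
\[
P_i:=\frac{\partial Q}{\partial u_i}=m-4\gamma\max\{i,0\}-\xi_i-2\sum_{j<i}v_j-v_i-u_i,\qquad
R_j:=\frac{\partial Q}{\partial v_j}=\zeta_j+\gamma-u_j-2\sum_{i>j}u_i+v_j.
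\]
Let $\pi,\chi\ge0$ be KKT multipliers for $\sum u_i\le1$ and $\sum v_j\le m$ in the restricted problem. For indices up to $k$, we have $P_i\le\pi$, and $R_j+\chi\ge0$ whenever $v_j<1$. The same multipliers certify the full problem if, for every $i>k$,
\begin{equation}\label{kkt}
\zeta_i+\gamma+\chi\ge0\qquad\text{and}\qquad P_i\le\pi.
\end{equation}
Fix $i>k$. The first inequality is immediate if $\bzeta$ satisfies (a). Suppose that $\bzeta$ satisfies (b). There are $m+1$ guards, so some guard $j$ has $v_j<1$. Then $\chi\ge-R_j\ge-\zeta_j-\gamma-1>|\zeta_i|$. This proves the first inequality, and also shows that $\chi>0$ in this case.

For the second inequality we distinguish three cases.
\begin{itemize}
\item If $\bxi$ satisfies (b), then $P_i\le P_0+u_0+\xi_0-\xi_i\le P_0\le\pi$.
\item If $\bxi$ satisfies (a) and $\sum v_j=m$, then $P_i\le m+\gamma-2m<0\le\pi$.
\item If $\bxi$ satisfies (a) and $\sum v_j<m$, then $\chi=0$, so $\bzeta$ satisfies (a). Either $v_k=1\ge u_k$, or $0\le R_k=\zeta_k+\gamma-u_k+v_k$. In both cases $u_k-v_k\le2\gamma$, and hence
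\[
P_i=P_k-4\gamma(i-k)+(\xi_k-\xi_i)+(u_k-v_k)\le P_k\le\pi.
\]
\end{itemize}
This proves \eqref{kkt}.\qed

\subsection{Proof of Lemma~\ref{lem:modulus}}
Every coordinate of $E_U$ and $E_V$ is concave. The monotonicity properties in Lemma~\ref{lem:chain} therefore make $f_{U,V}$ convex-concave.

The gradient of $\psi$ is $1$-Lipschitz and has norm at most $1$. Hence the Jacobians $J_U,J_V$ of $E_U,E_V$ have norm at most $\sqrt2$. Since $m\,s\omega(s)=r\omega(r)=128\epsilon$, the chain rule gives
\begin{equation}\label{grads}
\gradx f_{U,V}=-\frac{\omega(s)}{16}J_U^\top\su,\qquad \grady f_{U,V}=\frac{\omega(r)}{16\sqrt m}J_V^\top\sv.
\end{equation}
The constraints give $\|\su\|\le1$ and $\|\sv\|\le\sqrt m$, and \eqref{scale} gives $s\le\sigma\le r$. The bound on $\|\nabla f_{U,V}\|$ follows.

Now take two points at distance $t>0$. The arguments of $g$ satisfy $\|(\Delta\bxi,\Delta\bzeta)\|\le\sqrt2\,t/s$ and $\|\Delta\bzeta\|\le\sqrt2\,t/\sigma$. Since $\su$ and $\sv$ are nonnegative, we also have $\|\Delta\su\|\le\sqrt2$ and $\|\Delta\sv\|\le\sqrt{2m}$. By \eqref{firm} and \eqref{conc},
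\[
\|\Delta\su\|\le\sqrt2\min\{1,t/s\}\le\sqrt2\,\omega(t)/\omega(s).
\]
A second use of \eqref{firm} gives
\[
\|\Delta\sv\|\le\|\Delta\bzeta\|+\sqrt{\|\Delta\su\|\|\Delta\bxi\|}\le\sqrt{2m}\bigg(\frac tr+\sqrt{\frac{t\omega(t)}{r\omega(r)}}\bigg).
\]
For $t\le r$ we insert $t/r\le\omega(t)/\omega(r)$. For $t\ge r$ we use $\|\Delta\sv\|\le\sqrt{2m}$ instead. In both cases,
\[
\|\Delta\sv\|\le2\sqrt{2m}\,\omega(t)/\omega(r).
\]
Only the guard rows of the Jacobians vary. Since $\sum u_i$ and $\sum v_j$ are less than $m+1$,
\[
\|(\Delta J_U)^\top\su\|\le\min\{2,t/s\}\le\frac{2\omega(t)}{\omega(s)},\qquad
\|(\Delta J_V)^\top\sv\|\le\min\{2,t/\sigma\}\le\frac{2\sqrt m\,\omega(t)}{\omega(r)}.
\]
By \eqref{grads}, the two partial gradients change by at most $4\omega(t)/16$ and $6\omega(t)/16$. The claim follows from $4^2+6^2\le8^2$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
After exchanging the players if necessary, assume $\bar\mu_\x\le\bar\mu_\y$. Put $N=\lfloor2^{-20}nK\rfloor$ and $m=\max\{1,n-1\}$. We may assume $N\ge1$. Note that $N\le2^{-19}mK$.

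\paragraph{Part I: the instance.}
Let $\XCal,\YCal\subset\br^d$ be the balls of radii $D_\x/2$ and $D_\y/2$ about the origin. The function $b_\XCal(\x)=\frac12(\|\x\|^2-\|\x-\proj_\XCal\x\|^2)$ is convex, has gradient $\proj_\XCal\x$, and equals $\frac12\|\x\|^2$ on $\XCal$. Define $b_\YCal$ likewise, and set
\[
f(\x,\y)=f_{U,V}(\x,\y)+\mu_\x b_\XCal(\x)-\mu_\y b_\YCal(\y).
\]
By \eqref{compat} and \eqref{conc}, $\mu_\x\min\{t,D_\x\}\le\omega(t)/4$, and similarly for $\y$. So each added term is $(\omega/4)$-smooth. By Lemma~\ref{lem:modulus}, $f$ is an instance.

\paragraph{Part II: quiet points have a large gap.}
If $K\ge2$, then $K\bar\mu_\y\le2\ell_\epsilon$. Moreover,
\[
m^2K\bar\mu_\x\le2\ell_{\epsilon/m}.
\]
For $n\ge2$ this follows from the minimality of $n$. For $n=1$ it follows from the preceding bound, since $N\ge1$ then forces $K\ge2$.

Define $\x^\circ=msU\mathbf 1$. Define $\y^\circ=2\sigma V\mathbf 1$ if $K\ge2$, and $\y^\circ=0$ if $K=1$. By \eqref{scale}, $s^2\le2^{14}\epsilon/(m\ell_{\epsilon/m})$ and $r^2\le2^{14}\epsilon/\ell_\epsilon$. Consequently,
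\begin{equation}\label{norms}
\bar\mu_\x\|\x^\circ\|^2\le\frac{2^{15}N\epsilon}{mK}\le\frac\epsilon4,\qquad
\bar\mu_\y\|\y^\circ\|^2\le\frac{2^{17}N\epsilon}{mK}\le\frac\epsilon4.
\end{equation}
Since $\bar\mu_\x\ge\epsilon/D_\x^2$ and $\bar\mu_\y\ge\epsilon/D_\y^2$, both points are feasible.

By the choice of $Z$, every coordinate of $E_U(\x^\circ/s)$ is at least $m$. Taking $\sv=0$ in \eqref{Q} shows that $f_{U,V}(\x^\circ,\y)\le0$ for all $\y$.

Next, suppose that $(\hat\x,\hat\y)$ is feasible and that $\bxi=E_U(\hat\x/s)$ is $N$-quiet. Then $\xi_i\le\gamma$ for $i=N$ or for $i=0$. Let $\su$ be the corresponding unit vector, and let $\bzeta=E_V(\y^\circ/\sigma)$. For every feasible $\sv$,
\[
Q(\su,\sv)\ge m-5\gamma N-\frac12+\sum_jv_j(\zeta_j-2)\ge\frac{3m}8+\sum_jv_j(\zeta_j-2).
\]
All guard coordinates of $\bzeta$ are at least $2$. If $K\ge2$, the other coordinates equal $2$, so the sum is nonnegative. If $K=1$, the sum is at least $-2N\ge-m/8$. Thus $g(\bxi,\bzeta)\ge m/4$, that is, $f_{U,V}(\hat\x,\y^\circ)\ge2\epsilon$. With \eqref{norms}, we conclude that
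\begin{equation}\label{biggap}
\gap(\hat\x,\hat\y)\ge f(\hat\x,\y^\circ)-f(\x^\circ,\hat\y)\ge2\epsilon-\frac{\mu_\x}2\|\x^\circ\|^2-\frac{\mu_\y}2\|\y^\circ\|^2>\epsilon.
\end{equation}

\paragraph{Part III: random rotation.}
Put $W=2(m+1)(Z+2)$ and $\tau=\gamma/W$. We claim that
\begin{equation}\label{angle}
|\ip{U_i}\x|\le\tau\|\x\|\text{ for all }i\ge k\quad\Longrightarrow\quad E_U(\x)\text{ is $k$-quiet}.
\end{equation}
If $\|\x\|\le W$, then (a) holds. Otherwise each guard coordinate is at most
\[
Z-\frac{\|\x\|}{m+1}\le-2-\frac{\|\x\|}{2(m+1)}\le-2-\tau\|\x\|,
\]
so (b) holds. The hypothesis of \eqref{angle} is unaffected by rescaling $\x$.

Fix the random seed of the algorithm. We may assume that it makes exactly $N-1$ queries $(\x_k,\y_k)$, and we denote its output by $(\x_N,\y_N)$. Draw $U$ and $V$ independently and uniformly. Consider a simulated run in which query $k$ is answered with $g_k$ in place of $g$.

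In this run, $(\x_k,\y_k)$ depends only on the first $k-1$ columns of $U$ and $V$. Given those columns, each $U_i$ and $V_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k+1$. Apply Markov's inequality to the squared inner products and take a union bound. With probability at least $1-2N^2/((d-N)\tau^2)$,
\[
|\ip{U_i}{\x_k}|\le\tau\|\x_k\|\quad\text{and}\quad|\ip{V_i}{\y_k}|\le\tau\|\y_k\|\qquad\text{for all }1\le k\le i\le N.
\]
Choose $d=N+\lceil6N^2/\tau^2\rceil$, which is polynomial in $nK$. The probability is then at least $2/3$.

On this event, \eqref{angle} and Lemma~\ref{lem:chain} show that every simulated answer is the true answer. The simulated run is therefore the true run, and by \eqref{biggap} its output is not an $\epsilon$-saddle point. Averaging over the seed, we find a fixed pair $(U,V)$ on which the algorithm fails with probability at least $2/3$.\qed

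\section{Proofs for the Upper Bound}

\subsection{Proof of Theorem~\ref{thm:relay}}
Translate $\y$ so that $\y_0=0$. Capital letters denote pairs: $X_k=(\x_k,\x_k')$, $W_k=(\w_k,\w_k')$, $V_k=(\sv_k,\sv_k')$ and $X=(\x,\x)$. Define the convex functions
\[
G_k(\su,\su')=F(\su,\y_k)+F(\su',\y_k')+2\beta\|\su-\su'\|^2-2\beta\ip{\y_k}{\y_k'},
\]
and write
\[
\Gamma_k=G_k(X_k),\qquad S_k=\|\x_k-\x_k'\|^2,\qquad \Delta_k=\|X_k-X_{k-1}\|^2.
\]
The proof has four parts.

\paragraph{Part I: dual moves do not raise the potential.}
The updates say that $\grady\phi(\x_k,\y_k)=2\beta\y_k'$ and, for $k<n$, that $\grady\phi(\x_k',\y_k')=2\beta\y_{k+1}$. By concavity,
\begin{align*}
\phi(\x_k,\y_{k+1})-\phi(\x_k,\y_k)&\le2\beta\ip{\y_k'}{\y_{k+1}-\y_k},\\
\phi(\x_k',\y_{k+1}')-\phi(\x_k',\y_k')&\le2\beta\ip{\y_{k+1}}{\y_{k+1}'-\y_k'}.
\end{align*}
The right-hand sides add up to $2\beta\ip{\y_{k+1}}{\y_{k+1}'}-2\beta\ip{\y_k}{\y_k'}$. Hence
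\begin{equation}\label{handover}
G_{k+1}(X_k)\le\Gamma_k\qquad(1\le k<n).
\end{equation}
This step uses no smoothness, so it creates no error.

\paragraph{Part II: acceleration.}
The pair $X_k$ is a proximal gradient step for $G_k$ from $W_k$, with step size $1/M$. By \eqref{A1}, the differentiable part of $G_k$ exceeds its linearization at $W_k$ by at most $\frac12(\alpha+8\beta)\|\cdot-W_k\|^2+\alpha s^2$. Convexity and the optimality of the proximal step then give, for every pair $Y$,
\begin{equation}\label{proxineq}
\Gamma_k-G_k(Y)\le\frac M2\big(\|Y-W_k\|^2-\|Y-X_k\|^2\big)-\frac\beta2\|X_k-W_k\|^2+\alpha s^2.
\end{equation}

First take $Y=(1-1/a_k)X_{k-1}+X/a_k$, so that $a_k(Y-W_k)=X-V_{k-1}$ and $a_k(Y-X_k)=X-V_k$. Multiply by $a_k^2$, and use the convexity of $G_k$ and \eqref{handover}:
\begin{multline}\label{first}
a_k^2\Gamma_k-a_k(a_k-1)\Gamma_{k-1}-a_kG_k(X)\\
\le\frac M2\big(\|X-V_{k-1}\|^2-\|X-V_k\|^2\big)-\frac{\beta a_k^2}2\|X_k-W_k\|^2+a_k^2\alpha s^2.
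\end{multline}
For $k=1$, the term with $\Gamma_0$ is absent and $W_1=X_0$.

Next, for $k\ge2$, take $Y=X_{k-1}$. We have $a_k(W_k-X_{k-1})=(a_{k-1}-1)(X_{k-1}-X_{k-2})$. Multiplying \eqref{proxineq} by $a_k^2-1$ and using \eqref{handover} gives
\begin{equation}\label{second}
(a_k^2-1)(\Gamma_k-\Gamma_{k-1})\le\frac M2\big((a_{k-1}-1)^2\Delta_{k-1}-(a_k^2-1)\Delta_k\big)+a_k^2\alpha s^2.
\end{equation}

Add all the inequalities \eqref{first} and \eqref{second}. For $k<n$, the coefficient of $\Gamma_k$ is $2a_k^2-2a_{k+1}^2+a_{k+1}=c_k$, and the coefficient of $\Gamma_n$ is $2a_n^2-1=c_n$. The $\Gamma$-coefficients sum to $a_k$ in \eqref{first} and to zero in \eqref{second}, so $\sum_kc_k=A$. Also $c_k\ge a_k/2$ for all $k$.

For $k\ge2$, the coefficient of $\Delta_k$ is at most $-M(a_k-1)\le-\beta a_k$, since $M\ge9\beta$ and $a_k\ge9/8$. For $k=1$, inequality \eqref{first} supplies $-\beta\Delta_1/2$. Using $a_k\le n$, $\|X-V_0\|^2=2\|\x-\x_0\|^2$ and $\|X-V_n\|^2\ge2\|\x-\x^+\|^2$, we obtain
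\begin{equation}\label{summed}
\sum_kc_k\Gamma_k-\sum_ka_kG_k(X)\le M\big(\|\x-\x_0\|^2-\|\x-\x^+\|^2\big)-\frac\beta2\sum_ka_k\Delta_k+2nA\alpha s^2.
\end{equation}

\paragraph{Part III: comparing the potential with $F$.}
Fix any $\y$ and let $\e=\y_k'-\y$. Concavity at $\y_k$, applied to the reflected point $\y-\e$, gives
\[
\phi(\x_k,\y_k)-2\beta\ip{\y_k'}{\y_k}\ge\phi(\x_k,\y-\e)-2\beta\ip{\y+\e}{\y-\e}=\phi(\x_k,\y-\e)-2\beta\|\y\|^2+2\beta\|\e\|^2.
\]
Let $\mathbf p=\grady\phi(\x_k',\y)-\grady\phi(\x_k,\y)$. Two applications of \eqref{A2} give
\[
\phi(\x_k,\y-\e)+\phi(\x_k',\y+\e)\ge\phi(\x_k,\y)+\phi(\x_k',\y)+\ip{\mathbf p}\e-\beta\|\e\|^2-\beta r^2.
\]
By \eqref{A3}, $\ip{\mathbf p}\e+\beta\|\e\|^2\ge-\|\mathbf p\|^2/(4\beta)\ge-\beta(S_k+r^2)/4$. These three bounds yield
\begin{equation}\label{gammalow}
\Gamma_k\ge F(\x_k,\y)+F(\x_k',\y)-2\beta\|\y\|^2+\tfrac74\beta S_k-\tfrac54\beta r^2.
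\end{equation}

To bound $G_k(X)$ from above, apply \eqref{A3} at $(\x_k,\y_k)$ and $(\x_{k-1}',\y_{k-1}')$:
\[
\|\y_k'-\y_k\|^2\le\tfrac12\big(S_k+\Delta_k+\|\y_k\|^2+\|\y_{k-1}'\|^2\big)+\tfrac14r^2.
\]
Insert this into $-2\ip{\y_k}{\y_k'}=\|\y_k'-\y_k\|^2-\|\y_k\|^2-\|\y_k'\|^2$, and sum with weights $a_k$. Since $\y_0'=0$ and $a_{k+1}\le2a_k$, the squared norms of the dual iterates have a nonpositive total. By concavity of $F(\x,\cdot)$,
\begin{equation}\label{Gup}
\sum_ka_kG_k(X)\le2AF(\x,\hat\y)+\frac\beta2\sum_ka_k(S_k+\Delta_k)+\frac14A\beta r^2.
\end{equation}

Substitute \eqref{gammalow} and \eqref{Gup} into \eqref{summed}. The terms $\Delta_k$ cancel, and the terms $S_k$ can be dropped because $\frac74c_k\ge\frac12a_k$. Divide by $2A$ and use the convexity of $F(\cdot,\y)$. For every $\y$, we get
\begin{equation}\label{almost}
F(\hat\x,\y)-\beta\|\y\|^2-F(\x,\hat\y)\le\frac M{2A}\big(\|\x-\x_0\|^2-\|\x-\x^+\|^2\big)+n\alpha s^2+\frac34\beta r^2.
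\end{equation}

\paragraph{Part IV: the final dual step.}
Since $\grady\phi(\hat\x,0)=3\beta\y^+$, concavity and \eqref{A2} give
\[
F(\hat\x,\y)\le F(\hat\x,0)+3\beta\ip{\y^+}\y,\qquad F(\hat\x,0)\le F(\hat\x,\y^+)-\tfrac52\beta\|\y^+\|^2+\tfrac12\beta r^2.
\]
Hence
\[
F(\hat\x,\y)\le F(\hat\x,\y^+)-\beta\|\y^+\|^2+\tfrac32\beta\big(\|\y\|^2-\|\y-\y^+\|^2\big)+\tfrac12\beta r^2.
\]
Applying \eqref{almost} at the point $\y^+$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\paragraph{Part I: one run of Algorithm~\ref{alg:outer}.}
Consider a run with accuracy $\epsilon$ and $\bar\mu_\x\le\bar\mu_\y$. By \eqref{inexact}, the function $\phi$ in \eqref{lift} satisfies \eqref{A1}--\eqref{A3} with $\alpha=\ell_{\delta/n}$, $s=\rho_{\delta/n}$, $\beta=2\ell_\delta$ and $r=\rho_\delta$. The factor $2$ in $\beta$ absorbs the dependence of $\grady\phi$ on $\blam$. The error term in Theorem~\ref{thm:relay} equals $\delta+\frac52\delta$.

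Average that theorem over the $B$ runs of \textsc{Relay-AGD}. The distance terms telescope. With $q=3\beta/B$, we get, for $\x\in\XCal$ and all $\blam,\y$,
\begin{equation}\label{avg}
F((\bar\x,\bar\blam),\y)-F((\x,\blam),\bar\y)\le\frac p2\big(\|\x-\x_0\|^2+\|\blam-\blam_0\|^2\big)+\frac q2\|\y-\y_0\|^2+\frac72\delta.
\end{equation}
Here $\bar\x\in\XCal$, and for $\y\in\YCal$ the first term is at least $f(\bar\x,\y)$.

Let $\e=\bar\y-\tilde\y$ and choose $\blam=\blam_0+(\ell_\delta/p)\e$. By the definition of $\tilde\y$, this vector is normal to $\YCal$ at $\tilde\y$, so $\max_{\y'\in\YCal}\ip\blam{\y'}=\ip\blam{\tilde\y}$. Concavity, Young's inequality and \eqref{inexact} now give
\begin{align*}
F((\x,\blam),\bar\y)+\frac p2\|\blam-\blam_0\|^2&=f(\x,\bar\y)-\ip{\grady f(\x_0,\y_0)}\e-\frac{\ell_\delta^2}{2p}\|\e\|^2\\
&\le f(\x,\tilde\y)+\frac p{2\ell_\delta^2}\|\grady f(\x,\tilde\y)-\grady f(\x_0,\y_0)\|^2\\
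&\le f(\x,\tilde\y)+\frac p2\big(\|\x-\x_0\|^2+\|\tilde\y-\y_0\|^2+\rho_\delta^2\big).
\end{align*}

It remains to bound $p$ and $q$. We have $A\ge\max\{n,n^2/16\}$. By \eqref{scale} and Definition~\ref{def:T},
\[
M\le19\alpha,\qquad\alpha\le n\ell_\delta,\qquad\alpha\le16n^2K\bar\mu_\x,\qquad\ell_\delta\le16K\bar\mu_\y.
\]
Since $B=10^6K$, it follows that $p\le\ell_\delta$, $p\le\bar\mu_\x/200$ and $q\le\bar\mu_\y/200$. Substituting into \eqref{avg}, we obtain for all $(\x,\y)\in\XCal\times\YCal$
\begin{equation}\label{stage}
f(\bar\x,\y)-f(\x,\tilde\y)\le\frac\epsilon4+\frac1{200}\Big(\bar\mu_\x\|\x-\x_0\|^2+\bar\mu_\y\max\big\{\|\y-\y_0\|^2,\|\tilde\y-\y_0\|^2\big\}\Big).
\end{equation}

\paragraph{Part II: restarting.}
In \eqref{stage}, let $\x$ and $\y$ be best responses to $\tilde\y$ and $\bar\x$. The left-hand side is then $G=\gap(\bar\x,\tilde\y)$. Put $G_0=\gap(\x_0,\y_0)$, and let $(\x^\star,\y^\star)$ be a saddle point. Strong convexity gives
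\[
\frac{\mu_\x}2\|\x-\x^\star\|^2\le f(\x^\star,\tilde\y)-f(\x,\tilde\y)\le G,\qquad
\frac{\mu_\x}2\|\x_0-\x^\star\|^2\le f(\x_0,\y^\star)-f(\x^\star,\y^\star)\le G_0.
\]
Thus $\mu_\x\|\x-\x_0\|^2\le4(G+G_0)$. The same two arguments bound $\mu_\y\|\y-\y_0\|^2$ and $\mu_\y\|\tilde\y-\y_0\|^2$ by $4(G+G_0)$. If a player has $\bar\mu=\epsilon/D^2$, then its term inside the parentheses in \eqref{stage} is at most $\epsilon$.

In the first run, both players have $\bar\mu=\epsilon/D^2$ by the choice of $J$. So $G\le\epsilon$, whatever the starting point. In a later run, $G_0\le2\epsilon$ by induction. Then $G\le\epsilon/4+(G+2\epsilon)/25$, which again gives $G\le\epsilon$. In both statements, $\epsilon$ is the accuracy of the run in question.

\paragraph{Part III: counting gradients.}
A run with accuracy $\epsilon'$ uses $O(\TT(\epsilon'))$ gradients and projections. This gives the first bound. For the second, we show that $\TT(\epsilon')\le2\TT(\epsilon)$ when $\epsilon'\ge\epsilon$.

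Use primes for the quantities at accuracy $\epsilon'$, and write $\bar\mu=\min\{\bar\mu_\x,\bar\mu_\y\}$. Then $K'\le K$ and $\bar\mu'\ge\bar\mu$. For $j=n\lceil K/K'\rceil$, inequality \eqref{scale} gives
\[
\ell_{\epsilon'/j}\le\ell_{\epsilon/j}\le(j/n)\ell_{\epsilon/n}\le jnK\bar\mu\le j^2K'\bar\mu'.
\]
Hence $n'K'\le jK'\le2nK$.\qed

\section{Proofs of the Corollaries}

\subsection{Proof of Corollary~\ref{cor:holder}}
Put $b=(1-\nu)/(1+\nu)>0$. Then $\ell_{\epsilon/j}=j^b\ell_\epsilon$ and $2-b=1/\theta$, so $n=\lceil(\kappa_+/K)^\theta\rceil$. Since $K=\Theta(\max\{1,\kappa_-\})$ and $\kappa_-\le\kappa_+$,
\[
\TT(\epsilon)=\Theta\big(K+\kappa_+^\theta K^{1-\theta}\big)=\Theta\big(1+\kappa_+^\theta\max\{1,\kappa_-\}^{1-\theta}\big).
\]
The lower bound is now Theorem~\ref{thm:lower}.

Doubling $\epsilon$ multiplies each effective condition number by at most $2^{-b}$. The sum in Theorem~\ref{thm:upper} is therefore $O(J+\TT(\epsilon))$, with a constant depending on $\nu$. It remains to bound $J$ when $J\ge1$. Suppose without loss of generality that $\Lambda=\mu_\x D_\x^2\ge\mu_\y D_\y^2$. Then $\Lambda>\epsilon$, so $\kappa_\x=\ell_\epsilon/\mu_\x$. By \eqref{compat}, $\Lambda\le D_\x\omega(D_\x)$. This gives $\rho_\Lambda\le D_\x$, and hence $\ell_\Lambda\ge\mu_\x$. Therefore
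\[
\kappa_+\ge\ell_\epsilon/\ell_\Lambda=(\Lambda/\epsilon)^b,
\]
and $J\le1+b^{-1}\log_2\kappa_+=O(\TT(\epsilon))$.\qed

\subsection{Proof of Corollary~\ref{cor:lip}}
Every function in the class is $\omega$-smooth for $\omega(t)=\min\{\ell t,2L\}$. By Lemma~\ref{lem:modulus}, the hard function for this modulus belongs to the class. Theorems~\ref{thm:lower} and~\ref{thm:upper}, with $\mu_\x=\mu_\y=0$, therefore show that the complexity is $\Theta(nK)$.

For this modulus, $\ell_\delta=\min\{\ell,4L^2/\delta\}$. The hypothesis on $\epsilon$ gives $\ell_\epsilon D_\y^2/\epsilon\ge1$, so $K=\Theta(\ell_\epsilon D_\y^2/\epsilon)$. Definition~\ref{def:T} gives
\[
n=\bigg\lceil\min\bigg\{\sqrt{\frac{\ell D_\x^2}{K\epsilon}},\ \frac{4L^2D_\x^2}{K\epsilon^2}\bigg\}\bigg\rceil.
\]
Both entries of the minimum are at least $1/2$, because $K\le2\ell_\epsilon D_\x^2/\epsilon$. Hence
\[
nK=\Theta\Big(\min\Big\{\frac{\sqrt{\ell\,\ell_\epsilon}\,D_\x D_\y}\epsilon,\ \frac{L^2D_\x^2}{\epsilon^2}\Big\}\Big).
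\]
Substituting the value of $\ell_\epsilon$ gives the three terms in the statement.\qed

\end{document}
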